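\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\brank}{\underline{\mathrm{R}}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\middle\|\,#2\right)}
\newcommand{\normtwo}[1]{\left\|#1\right\|_2}
\newcommand{\fnorm}[1]{\left\|#1\right\|_F}
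\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Learning a Gaussian Is as Hard as \\ Rectangular Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the arithmetic complexity of learning a $d$-dimensional Gaussian from samples.
To reach a small constant total variation distance, the empirical covariance multiplies a $d\times\Theta(d^2)$ matrix by its transpose, and the fastest outlier-robust estimators are built from products of the same shape.
Cheng, Diakonikolas, Ge and Woodruff asked whether this cost can be avoided, and ruled out oblivious sketching.

We prove that every randomized algebraic computation tree that learns all Gaussians, from any number of samples, performs $\Omega(d^{\omega(1,2,1)})$ operations.
Here $\omega(1,2,1)$ is the exponent of \emph{exact, worst-case} multiplication of a $d\times d^2$ matrix by a $d^2\times d$ matrix.
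The same proof gives the optimal exponent at every inverse polynomial accuracy.
The bound holds even when a constant-factor preconditioner is supplied, and in that setting it shows that the known robust estimators are optimal.
We also prove tight bounds for reweighting a corrupted sample and for detecting a single outlier.
Our hard instances are ill-conditioned, which is unavoidable in this model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Learning a centered Gaussian $\NN(0,\Sigma)$ on $\R^d$ in total variation distance amounts to finding a matrix $\hat\Sigma$ with small \emph{Mahalanobis error}
\[
\fnorm{\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I}.
\]
The sample complexity of this task is classical.
Error $\delta$ requires $N=\Theta(d^2/\delta^2)$ samples, and the empirical covariance attains it.
Computing that estimator means multiplying a $d\times N$ matrix by its transpose.
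For constant $\delta$ this takes $d^{\omega(1,2,1)+o(1)}$ operations, where $\omega(1,k,1)$ is the exponent of multiplying a $d\times d^k$ matrix by a $d^k\times d$ matrix.
The input consists of only $\Theta(d^3)$ numbers, and the best known bound on the exponent is $\omega(1,2,1)\le 3.125$~\cite{Uzn26,ABZ26}.

The same product is the bottleneck when the data contain outliers.

\begin{definition}[$\eps$-Corruption]
A list of $N$ points is an \emph{$\eps$-corrupted sample} from a distribution if an adversary produces it by looking at $N$ independent draws and overwriting at most $\eps N$ of them.
\end{definition}

Polynomial-time estimators for this model first appeared in~\cite{DKKLMS16,LRV16}.
Cheng, Diakonikolas, Ge and Woodruff~\cite{CDGW19} obtained Mahalanobis error $O(\eps\log(1/\eps))$ at the cost of $\mathrm{poly}(\log d,1/\eps)\cdot\log\kappa$ products of the above shape, where $\kappa$ is the condition number of $\Sigma$.
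Li and Ye~\cite{LY20} removed the polynomial factor in $1/\eps$.
Robust estimation is therefore about as fast as computing the empirical covariance, and the remaining question concerns the benchmark itself:
\begin{quote}
{\em Is rectangular matrix multiplication necessary for learning a Gaussian?}
\end{quote}

There are good reasons to suspect that it is not.
The input is random, the algorithm may fail with constant probability, and it may make errors as large as the sampling noise.
It can also draw extra samples and process each of them less carefully.
The question was raised in~\cite{CDGW19}, which gave two pieces of evidence for hardness.
First, oblivious sketches cannot substantially shorten the product.
Second, even finding good weights for the samples requires identifying columns of slightly larger norm in a matrix product, a problem that was conjectured there to be hard.
To our knowledge, no lower bound beyond the size of the sample was known for general arithmetic algorithms.

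In this paper we answer the question affirmatively in the real arithmetic model, the model in which the exponents $\omega(1,k,1)$ are defined.
Any polynomial improvement over the empirical covariance would give a faster exact algorithm for multiplying arbitrary rectangular matrices.

\subsection{Our Results}
\label{ssec:results}

An \emph{algorithm} is a randomized algebraic computation tree.
It may use $+,-,\times,\div,\sqrt{\ \cdot\ }$, comparisons, real constants and random real numbers.
Its \emph{cost} is the worst-case number of nonlinear operations; linear operations and comparisons are free (Definition~\ref{def:tree}).
We write
\[
\MM(d,n)=d^{\,\omega(1,\,\log_d n,\,1)} .
\]
A \emph{preconditioner} for $\Sigma$ is a matrix $Q\in\R^{d\times d}$ with $\frac12 I\preceq Q\Sigma Q^\top\preceq 2I$.
In all of our theorems, $d$ is sufficiently large in terms of the fixed constants.

Our main result says that no algorithm is polynomially faster than the empirical covariance.

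\begin{theorem}[Covariance Estimation]
\label{thm:main}
Fix $\gamma>0$, let $0<\delta\le d^{1/2-\gamma}$, and let $N$ be arbitrary.
Suppose that an algorithm receives $N$ independent samples from $\NN(0,\Sigma)$ and that, for every $\Sigma\succ0$, it returns a matrix of Mahalanobis error at most $\delta$ with probability at least $2/3$.
Then its cost is
\[
\Omega_\gamma\big(\MM(d,\,d^2/\delta^2)\big).
\]
This holds even if the algorithm is also given a preconditioner for $\Sigma$.
\end{theorem}

Once a preconditioner is available, the running times in~\cite{CDGW19,LY20} no longer depend on $\kappa$.
We thus obtain the exact exponent both with and without outliers.

\begin{corollary}[The Exponent of Learning a Gaussian]
\label{cor:tight}
Fix $a\ge0$ and let $\eps=\eps_0d^{-a}$, where $\eps_0>0$ is a sufficiently small constant.
For each of the following tasks, $d^{\,\omega(1,\,2+2a,\,1)+o(1)}$ arithmetic operations are necessary and sufficient:
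\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item finding a centered Gaussian within total variation distance $\eps$ of $\NN(0,\Sigma)$, from independent samples;
\item estimating $\Sigma$ to Mahalanobis error $O(\eps\log(1/\eps))$, from an $\eps$-corrupted sample and a preconditioner.
\end{enumerate}
\end{corollary}

In particular, a Gaussian can be learned to small constant error with $d^{3+o(1)}$ operations if and only if $\omega(1,2,1)=3$.
That equality would give $\omega(3,2,3)\le\omega(2,1,1)+\omega(1,1,2)=6$, so the dual exponent $\alpha=\sup\{k:\omega(1,k,1)=2\}$ would be at least $2/3$.
Bringmann and Gorbachev~\cite[Section~1]{BG26} report a recently claimed proof that $\alpha\le1/2$.
We have not checked that claim, and none of our theorems uses it.
If it is correct, Theorem~\ref{thm:main} is an unconditional lower bound of $d^{3+\Omega(1)}$.

Next we consider the relaxation proposed in~\cite[Section~6.2]{CDGW19}, where the algorithm only has to output weights for the samples.
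On clean data uniform weights work, so the task is free.
With outliers it is as hard as matrix multiplication, even when the true covariance is known.
This confirms the hardness conjectured in~\cite{CDGW19}, for the affine-invariant form of the task.

\begin{theorem}[Finding Good Weights]
\label{thm:weights}
Fix $0<\eps\le1/4$ and $\delta>0$, and let $N\ge Cd$ for a sufficiently large $C=C(\eps,\delta)$.
Suppose that an algorithm receives an $\eps$-corrupted sample $v_1,\dots,v_N$ from $\NN(0,\Sigma)$ and a matrix $Q$ with $Q\Sigma Q^\top=I$.
Suppose that for every such $\Sigma$, $Q$ and adversary, with probability at least $2/3$, it returns $w\in[0,2/N]^N$ such that $\sum_iw_i=1$ and $\sum_iw_iv_iv_i^\top$ has Mahalanobis error at most $\delta$.
Then its cost is $\Omega_{\eps,\delta}(\MM(d,N))$.
\end{theorem}

For small constant $\eps$, $\delta=\Theta(\eps\log(1/\eps))$ and $N=\tilde\Theta(d^2)$, the last refinement step of~\cite{CDGW19} computes such weights, so the exponent is optimal.
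Finally, the bottleneck persists when the output is a single bit.

\begin{theorem}[Detecting One Outlier]
\label{thm:detect}
Let $0<\theta\le1/4$ and $N\ge C\theta^2d^2$ for a sufficiently large constant $C$.
Let $\Pi$ be the projection onto the last $\lfloor d/2\rfloor$ coordinates.
An algorithm receives an invertible matrix $Q$ and independent vectors $v_1,\dots,v_N$, and must distinguish two cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $Qv_i\sim\NN(0,I)$ for all $i$;
\item the same holds except at one unknown index, where $Qv_i\sim\NN(0,I+\theta\Pi)$.
\end{enumerate}
If it is correct with probability at least $2/3$ on every instance, then its cost is $\Omega\big(\MM(d,\,N/(\theta^2d))\big)$.
\end{theorem}

Take $N=d^k$ with $k>1$, and let $\theta$ be a large multiple of $\sqrt{(\log N)/d}$.
Thresholding the norms of the vectors $\Pi Qv_i$ then solves the problem, and Theorem~\ref{thm:detect} shows that its exponent is exactly $\omega(1,k,1)$.

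\paragraph{Scope of the Lower Bounds.}
Our theorems concern algorithms whose cost is bounded over all covariances.
The condition number of the hard instance depends on the algorithm and may be enormous.
Some such feature is necessary in this model.
If $I\preceq\Sigma\preceq\kappa I$ for a known $\kappa$, a tree can round all samples using $O(Nd\log(Nd\kappa))$ comparisons and then look up the answer.
We therefore make no claim about bit complexity.
We also do not settle Problems~1 and~2 of~\cite{CDGW19} as literally stated, with $\Sigma\preceq I$ and additive error.

\subsection{Our Approach and Techniques}
\label{ssec:overview}

It is unclear how to read an exact product from the output of an estimator, because that output is accurate only up to sampling noise.
We extract the product from the intermediate values of the computation.

\paragraph{Forcing Exact Cancellation.}
Let $d=2m$ and consider samples of the form $(x,\,Mx+\eta z)$, where $\eta\to0$.
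To achieve small Mahalanobis error, an algorithm must learn the covariance of $z$, which is hidden beneath $Mx$.
Collect the samples in matrices $X$ and $Y=MX+\eta Z$.
For small $\eta$, every comparison is decided by the leading coefficient $h_j(M,X,Z)$ of a series in $\eta$.
We combine these coefficients into one function $H=\sum_j\lambda_jh_j$, with new variables $\lambda_j$.

Now perturb $M$ by $A$ and $X$ by $B$, and update $Y$ only to first order.
This moves $Z$ by $-AB/\eta$.
As a result, a rescaled third derivative of the computation converges to the trilinear form $\inner{W,AB}$, where $W$ ranges over a subspace $\WW$ determined by the Hessian of $H$.
Third derivatives of a computation of cost $L$ have tensor rank $O(L)$.
We show that if $\dim\WW\ge mn$, then this form has border rank at least $\MM(m,n)$, whatever the subspace and the number of samples.
So the Hessian associated with a fast algorithm involves few directions of $Z$ at every point.

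\paragraph{From Low-Rank Hessians to Little Information.}
The subspace $\WW$ varies with $Z$, so the algorithm need not be a linear sketch, and we have no sequence of queries to analyze.
Instead, we use the fact that the fibers of the gradient map of $H$ are locally affine.
This partitions the space into affine leaves on which the output is constant.

Conditioning a Gaussian on a leaf of such a partition usually introduces a Jacobian factor, as it does for the lines through the origin.
The main geometric step is to prove that here the factor is constant.
We show that it is a polynomial whose reciprocal is also a polynomial.
The conditional distributions are then exactly Gaussian, and they retain almost all of the divergence between two hypotheses.
By the chain rule, little divergence is left for the leaf itself.
Each dimension of $\WW$ reveals $O(\theta^2)$ nats about a perturbation of the covariance that has spectral norm $\theta$.

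\paragraph{Counting.}
Estimation to error $\delta$ requires $\Omega(d^2)$ nats about a perturbation with $\theta\approx\delta/\sqrt d$.
Hence $\dim\WW=\Omega(d^3/\delta^2)$, which gives Theorem~\ref{thm:main}.
Good weights reveal $\Omega(N)$ nats about the positions of the outliers, with $\theta\approx1/\sqrt d$.
Hence $\dim\WW=\Omega(dN)$, which gives Theorem~\ref{thm:weights}.

\subsection{Related and Prior Work}
\label{ssec:prior}

The closest work is~\cite{CDGW19}, which builds on the fast robust mean estimator of~\cite{CDG19} and was sharpened in~\cite{LY20}.
We take two ideas from it: outliers whose variance is slightly inflated on half of the dimensions, and the observation that good weights help to locate them.
Lower bounds for covariance estimation from compressed samples, based on contraction of divergence, appear in~\cite{AKS15}.
There the compression is part of the observation model, whereas we must derive it from a bound on the number of operations.

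Many exact problems in linear algebra are known to be as hard as matrix multiplication for straight-line programs or computation trees; see~\cite{BS83,BKL91} and~\cite[Chapter~16]{BCS97}, and~\cite{BKL93} for randomized trees.
Extracting a bilinear algorithm from low-order Taylor coefficients goes back to Strassen~\cite{Str73}.
Conditional lower bounds are also known for some approximate problems on worst-case matrices, such as spectral sums~\cite{MNSUW18} and linear systems~\cite{BV21}.

Lemma~\ref{lem:subspace} is a rectangular relative of Sch\"onhage's theorem on partial matrix multiplication~\cite{Sch81}.
Its use of Borel-fixed subspaces follows a standard method in the study of border rank~\cite{LM16}.
The linearity of the fibers of a degenerate gradient map is classical~\cite{HN59}, as is the principle that complete leaves restrict how such a foliation can vary~\cite{Abe73}.
The bound $\omega(1,k,1)\le1+k+\frac1{4k}$ for $k\ge\frac12$, quoted above at $k=2$, was derived in~\cite{Uzn26,ABZ26} by extending the proof of $\omega\le9/4$ in~\cite{Ope26}.
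Our lower bounds do not depend on the values of these exponents.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic Notations.}
Spectral and Euclidean norms are written $\normtwo{\cdot}$, and the Frobenius norm is $\fnorm{\cdot}$.
Spaces of matrices carry the inner product $\inner{A,B}=\tr(A^\top B)$.
We write $\mathrm d^kf[a_1,\dots,a_k]$ for the $k$-th derivative of $f$ in the directions $a_1,\dots,a_k$.
Analytic means real analytic.
We repeatedly use that an analytic function on a connected open set either vanishes identically or has a zero set of measure zero.

\paragraph{Model of Computation.}
We use the computation trees of~\cite{Ben83} with the nonscalar cost measure.

\begin{definition}[Algorithms and Their Cost]
\label{def:tree}
A \emph{computation tree} is a finite rooted tree that operates on a list of real registers, initially the inputs.
An \emph{available value} is an affine combination of the current registers with constant real coefficients.
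A computation node appends a register $fg$, $f/g$ or $\sqrt g$, where $f$ and $g$ are available values.
A test node branches three ways on the sign of an available value.
A leaf outputs a list of available values.
An undefined operation ends the computation with a failure symbol.

The \emph{cost} of a tree is the largest number of computation nodes on a path.
An \emph{algorithm} of cost at most $L$ draws a random seed and runs a tree of cost at most $L$ that depends on the seed.
Its output must be jointly measurable in the seed and the input.
\end{definition}

A real RAM program that uses these operations and runs for at most $L$ steps unrolls into an algorithm of cost at most $L$.
As usual, the floor function is not allowed.
Since tests are free, we assume that every divisor and radicand is tested immediately before it is used.
Divisions are then executed only on nonzero branches and square roots only on positive branches, with $\sqrt0$ replaced by the constant $0$.

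\paragraph{Rectangular Matrix Multiplication.}
The rank of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it.
Its border rank $\brank$ is the least $r$ such that it is a limit of complex forms of rank at most $r$.
The condition $\brank\le r$ is Zariski closed.
Border rank does not increase under linear substitutions in the three arguments, and it is submultiplicative under tensor products~\cite{BCS97}.

Let $\inner{a,b,c}$ be the form $\inner{W,AB}$, where $A$ is $a\times b$ and $B$ is $b\times c$.
Let $\omega(x,y,z)$ be the exponent of multiplying a $t^x\times t^y$ matrix by a $t^y\times t^z$ matrix as $t\to\infty$, and let $\omega=\omega(1,1,1)$.
For reals $a,b,c\ge1$, put $\MM(a,b,c)=\exp(\omega(\ln a,\ln b,\ln c))$.

\begin{lemma}[Standard Properties~\cite{Bin80,LR83,BCS97}]
\label{lem:omega}
The function $\omega(x,y,z)$ is the same over $\R$ and $\C$.
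It is symmetric, nondecreasing, positively homogeneous and convex, and $x+y\le\omega(x,y,z)\le x+y+z$.
For positive integers $a,b,c$, we have $\brank(\inner{a,b,c})\ge\MM(a,b,c)$.
\end{lemma}

Thus $\MM(d,n)=\MM(d,n,d)$.
By subadditivity, multiplying one argument of $\MM(a,b,c)$ by $t\ge1$ increases its value by a factor of at most $t$.
Symmetry and convexity also give
\begin{equation}
\label{eq:mm-lower}
\MM(d,n)\ge\max\big\{dn,\ (d^2n)^{\omega/3}\big\}.
\end{equation}

\paragraph{Statistical Tools.}
We use the chain rule, joint convexity and the data processing inequality for the Kullback--Leibler divergence $\mathrm{KL}$.
The next two lemmas are standard, and we prove them in Appendix~\ref{app:prelim}.

\begin{lemma}[Fano's Inequality]
\label{lem:fano}
Let $J$ be uniform on a finite set, and let an output be drawn from a distribution $\mu_J$.
Suppose that every fixed output is successful for at most a $\tau$ fraction of the values of $J$.
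Then, for any distribution $\mu_0$,
\[
\Pr[\text{success}]\cdot\ln(1/\tau)\le\E_J\,\KL{\mu_J}{\mu_0}+\ln2 .
\]
\end{lemma}

\begin{lemma}[Packing]
\label{lem:packing}
There is a constant $c_1>0$ such that, for all large $m$, there are at least $\exp(c_1m^2)$ symmetric $m\times m$ matrices $R_j$ with $\normtwo{R_j}\le1$ and $\fnorm{R_i-R_j}\ge c_1\sqrt m$ for $i\ne j$.
\end{lemma}

\section{Lower Bounds for Learning a Gaussian}
\label{sec:lower}

In this section we state a general bound on the information that a fast algorithm can extract (Proposition~\ref{prop:info}) and deduce our theorems from it.
We then prove the bound using five lemmas, whose proofs are given in Sections~\ref{sec:algebra} and~\ref{sec:geometry}.

We assume that $d=2m$.
For odd $d$, the reductions prepend to each sample an independent standard normal coordinate taken from the random seed, and replace $Q$ by $\diag(1,Q)$.

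\subsection{Covariance Estimation}
\label{ssec:main}

All of our hard instances come from one family.
Call a symmetric linear operator $D$ on $\R^{m\times N}$ \emph{admissible} if $\normtwo D\le1/4$.
For $\eta>0$ and admissible $D$, draw three independent matrices: $M\in\R^{m\times m}$ and $X\in\R^{m\times N}$ with independent standard normal entries, and $Z\sim\NN(0,(I+D)^{-1})$ in $\R^{m\times N}$.
The \emph{hard input} is
\begin{equation}
\label{eq:input}
(\eta,\,M,\,X,\,Y),\qquad Y=MX+\eta Z .
\end{equation}
Let $x_i,y_i,z_i$ be the columns of $X,Y,Z$, and define
\begin{equation}
\label{eq:Q}
v_i=\begin{pmatrix}x_i\\y_i\end{pmatrix},\qquad
Q=\begin{pmatrix}I&0\\-M/\eta&I/\eta\end{pmatrix},\qquad\text{so that}\qquad
Qv_i=\begin{pmatrix}x_i\\z_i\end{pmatrix}.
\end{equation}
Computing $Q$ from the hard input costs at most $2m^2$.

\begin{proposition}[Information Bound]
\label{prop:info}
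Let $n\ge m$ be a real number.
Consider an algorithm with finitely many possible outputs whose cost $L$ satisfies $12L<\MM(m,n)$.
For every admissible $D$, the distribution of its output on the input~\eqref{eq:input} converges as $\eta\to0$ to a distribution $\mu_D$.
Moreover, for all admissible $D,D_1,\dots,D_k$,
\begin{align}
\KL{\mu_D}{\mu_0}&\le2mn\normtwo{D}^2, \label{eq:info1}\\
\sum_{i=1}^k\KL{\mu_0}{\mu_{D_i}}&\le2mn\,\Big\|\sum_{i=1}^kD_i^2\Big\|_2 . \label{eq:info2}
\end{align}
\end{proposition}

An unrestricted observer of $Z$ could obtain divergence of order $mN\normtwo D^2$.
So~\eqref{eq:info1} limits the algorithm to about the information in $n$ samples, no matter how many it receives.
We prove the proposition in Section~\ref{ssec:info}, after giving its applications.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the matrices $R_j$ of Lemma~\ref{lem:packing} and set
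\[
\theta=\frac{5\delta}{c_1\sqrt m},\qquad \Gamma_j=(I+\theta R_j)^{-1},\qquad D_j(Z)=\theta R_jZ .
\]
Since $\delta\le d^{1/2-\gamma}$, we have $\normtwo{D_j}\le\theta\le1/4$ for large $d$.
The eigenvalues of $\Gamma_j$ lie in $[4/5,4/3]$.
For $i\neq j$,
\begin{equation}
\label{eq:separated}
\fnorm{\Gamma_i-\Gamma_j}=\theta\fnorm{\Gamma_i(R_j-R_i)\Gamma_j}\ge\tfrac{16}{25}\,\theta c_1\sqrt m>3\delta .
\end{equation}

Use the hard input with $D=D_j$, and condition on $M$.
Then the $v_i$ are independent samples from $\NN(0,\Sigma)$, where $Q\Sigma Q^\top=\diag(I,\Gamma_j)$.
In particular, $Q$ is a preconditioner.
Run the given estimator, whose cost we call $L_0$, to obtain $\hat\Sigma$.
Compute the lower right $m\times m$ block $\hat\Gamma$ of $Q\hat\Sigma Q^\top$, and output the index $i$ that minimizes $\|\hat\Gamma-\Gamma_i\|_F$.
The minimization is free, because it only compares the available values $\fnorm{\Gamma_i}^2-2\inner{\Gamma_i,\hat\Gamma}$.
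The total cost is $L=L_0+O_\gamma(d^{\omega+\gamma})$.

Mahalanobis error is invariant under a common change of basis.
So when $\hat\Sigma$ has error at most $\delta$, we have $\|\hat\Gamma-\Gamma_j\|_F\le4\delta/3$, and the output is $j$ by~\eqref{eq:separated}.
This happens with probability at least $2/3$ for every $j$ and every $\eta$.

Choose $n$ so that $2mn\theta^2=c_1m^2/3$.
Then $n=\Theta(d^2/\delta^2)$, and $n\ge m$ for large $d$.
If $12L<\MM(m,n)$, then~\eqref{eq:info1} and Lemma~\ref{lem:fano}, applied to the limits $\mu_{D_j}$, give
\[
\tfrac23c_1m^2\le\tfrac13c_1m^2+\ln2 ,
\]
which is false for large $m$.
Hence $L\ge\MM(m,n)/12=\Omega(\MM(d,d^2/\delta^2))$.
Finally, by~\eqref{eq:mm-lower} and $\omega\ge2$,
\[
\MM(d,d^2/\delta^2)\ge d^{(3+2\gamma)\omega/3}\ge d^{\omega+4\gamma/3}.
\]
The overhead $L-L_0$ is therefore of lower order.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
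If $\hat\Sigma\succ0$ has Mahalanobis error $e$, then the total variation distance between $\NN(0,\Sigma)$ and $\NN(0,\hat\Sigma)$ lies between $\frac1{100}\min(1,e)$ and $\frac32\min(1,e)$~\cite[Theorem~1.1]{DMR18}.
A clean sample is a special case of a corrupted one.
So both lower bounds follow from Theorem~\ref{thm:main}, with $\delta=100\eps$ and $\delta=O(\eps\log(1/\eps))$ respectively.

The empirical covariance of $O(d^2/\eps^2)$ samples gives the upper bound in (i).
For (ii), we use~\cite[Theorem~2]{LY20}.
It achieves error $O(\eps\log(1/\eps))$ with probability $0.99$ from an $\eps$-corrupted sample of size $N=\tilde O(d^2/\eps^2)$.
Its running time is $\tilde O(T(N,d)\log\kappa)$, where $T(N,d)$ is the time to multiply a $d\times N$ matrix by its transpose.
We apply it to the vectors $Qv_i$, whose covariance has condition number at most $4$, and transform the answer back using $O(d^3)$ operations.
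\end{proof}

\subsection{Finding Good Weights and Detecting Outliers}
\label{ssec:weights}

In the next two reductions, the only overhead is the computation of $Q$.
If $n\ge48m$, then~\eqref{eq:mm-lower} shows that
\begin{equation}
\label{eq:overhead}
12(L_0+2m^2)\ge\MM(m,n)\quad\Longrightarrow\quad 24L_0\ge\MM(m,n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Let $\BB\subseteq\{1,\dots,N\}$ be a uniformly random set of size $b=\lfloor\eps N\rfloor\ge\eps N/2$, and let
\[
\theta=\frac{32(\delta+8)}{\eps\sqrt m}\le\frac14 .
\]
Let $D_\BB$ multiply the columns in $\BB$ by $-\theta/(1+\theta)$ and all other columns by $0$.
Under $D_\BB$, the vector $z_i$ has covariance $(1+\theta)I$ for $i\in\BB$ and covariance $I$ otherwise.
So, conditioned on $M$, the $v_i$ form an $\eps$-corrupted sample from the Gaussian with $Q\Sigma Q^\top=I$.
Run the given algorithm, of cost $L_0$, and output the set $S=\{i:w_i\ge1/(2N)\}$.
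Call $S$ successful if
\[
|S|\ge N/4\qquad\text{and}\qquad|S\cap\BB|\le b/8 .
\]

We claim that $S$ is successful with probability at least $1/2$, for every $\eta$ and $\BB$.
We can write
\[
\frac{\normtwo{z_i}^2-m}{\sqrt m}=
\begin{cases}\zeta_i,&i\notin\BB,\\ \theta\sqrt m+(1+\theta)\zeta_i,&i\in\BB,\end{cases}
\]
where the $\zeta_i$ are independent with mean $0$ and variance $2$.
By Chebyshev's inequality, $\sum_i|\zeta_i|\le2N$ except with probability $6/N$.
Suppose that this bound holds and that the weights satisfy the guarantee of the theorem.
Then $1\le\frac12+\frac2N|S|$, so $|S|\ge N/4$.
Also $\|\sum_iw_iz_iz_i^\top-I\|_F\le\delta$, so the trace of this matrix is at most $\delta\sqrt m$.
Therefore
\[
\delta\ge\theta\sqrt m\sum_{i\in\BB}w_i-2\sum_iw_i|\zeta_i|\ge\theta\sqrt m\sum_{i\in\BB}w_i-8 .
\]
It follows that $\sum_{i\in\BB}w_i\le\eps/32$, and so $|S\cap\BB|\le\eps N/16\le b/8$.
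This proves the claim.

By Hoeffding's inequality for sampling without replacement, a fixed set $S$ is successful for at most an $e^{-b/32}$ fraction of the sets $\BB$.
Choose $n$ so that $2mn\theta^2=\eps N/256$.
Then $n=\Theta_{\eps,\delta}(N)$, and $n\ge48m$ when $C$ is large.
If $12(L_0+2m^2)<\MM(m,n)$, then~\eqref{eq:info1} and Lemma~\ref{lem:fano} give
\[
\frac{\eps N}{128}\le\frac b{64}\le\frac{\eps N}{256}+\ln2,
\]
a contradiction.
The theorem now follows from~\eqref{eq:overhead}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Let $D_i$ multiply column $i$ by $-\theta/(1+\theta)$ and all other columns by $0$.
By~\eqref{eq:Q}, the choice $D=0$ gives case (i), and $D=D_i$ gives case (ii) with the outlier at index $i$.
These operators act on different columns, so $\|\sum_iD_i^2\|_2\le\theta^2$.

Let $L_0$ be the cost of the given algorithm, and set $n=N/(10m\theta^2)$, which is at least $48m$ when $C$ is large.
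Suppose that $12(L_0+2m^2)<\MM(m,n)$.
The limits $\mu_0$ and $\mu_{D_i}$ are at total variation distance at least $1/3$, so Pinsker's inequality gives $\KL{\mu_0}{\mu_{D_i}}\ge2/9$ for every $i$.
Then~\eqref{eq:info2} yields $2N/9\le2mn\theta^2=N/5$, a contradiction.
We conclude using~\eqref{eq:overhead}.
\end{proof}

\subsection{Proving the Information Bound}
\label{ssec:info}

Fix a computation tree of cost at most $L$ with input $(\eta,M,X,Y)$.
Let $\PP$ be the space of triples $u=(M,X,Z)$, and write $\iota_\eta(u)=(\eta,M,X,MX+\eta Z)$.
The first lemma describes the behavior of the tree as $\eta\to0$.

\begin{lemma}[Cells and Leading Coefficients]
\label{lem:cells}
There are countably many disjoint connected open sets, called \emph{cells}, that cover $\PP$ up to a null set.
Each cell $U$ comes with a root-to-leaf path, available values $g_1,\dots,g_s$ on that path, exponents $\beta_1,\dots,\beta_s$, and analytic functions $h_1,\dots,h_s$ on $U$, where $s$ is at most the depth of the tree.
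They have the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item Each point of $U$ has a neighborhood on which $\iota_\eta(u)$ follows the path for all small $\eta>0$.
\item As $\eta\to0$, the function $\eta^{-\beta_j}g_j(\iota_\eta(u))$ converges to $h_j(u)$ locally uniformly on $U$, together with all of its derivatives in $u$.
\item Let $\Lambda\subseteq\PP$ be an affine subspace. If $h_1,\dots,h_s$ are constant on a nonempty relatively open subset of $\Lambda\cap U$, then $\Lambda\subseteq U$, and every partial derivative of every $h_j$, of any order, restricts to a polynomial on $\Lambda$.
\end{enumerate}
\end{lemma}

For a cell $U$, define
\[
H(u,\lambda)=\sum_{j=1}^s\lambda_jh_j(u),\qquad u\in U,\quad\lambda\in\R^{s_0},
\]
where $s_0$ is the depth of the tree and the coordinates of $\lambda$ beyond the first $s$ are unused.
Let $\WW(u,\lambda)\subseteq\R^{m\times N}$ be the range of the derivative of the map $(Z,\lambda)\mapsto\nabla_ZH$, with $M$ and $X$ held fixed.
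Equivalently, $\WW(u,\lambda)$ is the range of the Hessian of $H$ in $(Z,\lambda)$, projected to the $Z$ coordinates.
For any subspace $\WW\subseteq\R^{m\times N}$, define the trilinear form
\[
T_\WW(A,B,W)=\inner{W,AB},\qquad A\in\R^{m\times m},\quad B\in\R^{m\times N},\quad W\in\WW .
\]
The next two lemmas bound the dimension of $\WW(u,\lambda)$.

\begin{lemma}[Extracting a Matrix Product]
\label{lem:extract}
For every cell $U$, every $u\in U$ and every $\lambda$, we have $\brank(T_{\WW(u,\lambda)})\le12L$.
\end{lemma}

\begin{lemma}[Every Large Subspace Is Hard]
\label{lem:subspace}
If $n\ge m$ and $\dim\WW\ge mn$, then $\brank(T_\WW)\ge\MM(m,n)$.
\end{lemma}

The last two lemmas convert a bound on this dimension into a bound on information.

\begin{definition}[Flat Partition]
A \emph{flat partition} of an open set $\OO\subseteq\R^\nu$ is a family of disjoint affine subspaces, called \emph{leaves}, that are contained in $\OO$ and cover it up to a null set.
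We require that the leaf $\Lambda(z)$ through $z$ depend measurably on $z$.
We also require that whenever $z$ has a positive density $p$ on $\OO$, its conditional distribution given $\Lambda(z)$ has density proportional to $p$ with respect to Lebesgue measure on that leaf.
\end{definition}

\begin{lemma}[Gradient Fibers Are Flat]
\label{lem:flat}
Let $H$ be analytic on a connected open set $\OO\subseteq\R^\nu$.
Suppose that whenever $\nabla H$ is constant on a nonempty relatively open subset of $\Lambda\cap\OO$, for an affine subspace $\Lambda$, we have $\Lambda\subseteq\OO$ and the entries of $\nabla^2H$ are polynomials on $\Lambda$.
Then the subspaces $z+\ker\nabla^2H(z)$, taken over the points $z$ where $\nabla^2H$ has maximal rank, form a flat partition of $\OO$.
\end{lemma}

\begin{lemma}[Information in a Leaf]
\label{lem:leaf}
Fix a flat partition of $\R^\nu$, and let $P(z)$ be the orthogonal projection onto the normal space of $\Lambda(z)$.
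Let $D$ be symmetric with $\normtwo D\le1/4$, and let $p,p'$ be the distributions $\NN(0,I)$ and $\NN(0,(I+D)^{-1})$, in either order.
If $\bar p$ and $\bar p'$ are the corresponding distributions of $\Lambda(z)$, then
\[
\KL{\bar p}{\bar p'}\le2\,\E_{z\sim p}\fnorm{P(z)D}^2 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
First fix the random seed.
By adding free tests, we may assume that each leaf of the tree carries a single output from the finite output set.
Let $\phi(u)$ be the output at the end of the path of the cell that contains $u$.
By Lemma~\ref{lem:cells}(a), for almost every $u$ the tree outputs $\phi(u)$ for all small $\eta$.
By dominated convergence, which also applies over the seed, $\mu_D$ exists and is the distribution of $\phi(M,X,Z)$.

Now fix the seed and $(M,X)$.
By Fubini's theorem, for almost every $(M,X)$ the slices $\{Z:(M,X,Z)\in U\}$ of the cells cover almost all of $\R^{m\times N}$.
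Let $\OO$ be the product of a connected component of one slice with $\R^{s_0}$, and regard the function $H$ of that cell as a function of $z=(Z,\lambda)\in\OO$.

We check the hypothesis of Lemma~\ref{lem:flat}.
Suppose that $\nabla H$ is constant on a nonempty relatively open subset of $\Lambda\cap\OO$, and let $\Lambda_Z$ be the projection of $\Lambda$ to the $Z$ coordinates.
Since $h_j=\partial H/\partial\lambda_j$, all of the $h_j$ are constant on a nonempty relatively open subset of $\{(M,X)\}\times\Lambda_Z$.
By Lemma~\ref{lem:cells}(c), this affine subspace lies in $U$, and the derivatives of the $h_j$ are polynomials on it.
Since $\Lambda$ is connected, it follows that $\Lambda\subseteq\OO$, and $\nabla^2H$ is polynomial on $\Lambda$.

Each of the countably many sets $\OO$ therefore has a flat partition.
Together they form a flat partition of $\R^{m\times N}\times\R^{s_0}$ that does not depend on $D$, and $\phi$ is constant on each of its leaves.

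Let $P_{ZZ}$ be the block of $P(z)$ on the $Z$ coordinates.
The range of $P(z)$ is the range of $\nabla^2H(z)$, so the range of $P_{ZZ}$ lies in $\WW(u,\lambda)$.
By Lemmas~\ref{lem:extract} and~\ref{lem:subspace} and the assumption $12L<\MM(m,n)$, this subspace has dimension less than $mn$.
Since $0\preceq P_{ZZ}\preceq I$, we obtain
\[
\tr P_{ZZ}\le mn .
\]

Draw $\lambda\sim\NN(0,I)$ independently of $Z$, so that $z$ has precision matrix $I+\diag(D,0)$.
We have
\[
\fnorm{P(z)\diag(D,0)}^2=\tr(D^2P_{ZZ})\le mn\normtwo D^2 .
\]
Lemma~\ref{lem:leaf} and data processing now give~\eqref{eq:info1}, conditioned on the seed and $(M,X)$.
For~\eqref{eq:info2}, all of the expectations in Lemma~\ref{lem:leaf} are taken under the same distribution $\NN(0,I)$.
The sum of the conditional divergences is thus at most
\[
2\,\E\tr\Big(\Big(\sum_iD_i^2\Big)P_{ZZ}\Big)\le2mn\,\Big\|\sum_iD_i^2\Big\|_2 .
\]
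The distribution of the seed and $(M,X)$ does not depend on $D$, so joint convexity removes the conditioning.
\end{proof}

\section{From Computation Trees to Matrix Multiplication}
\label{sec:algebra}

In this section we prove Lemmas~\ref{lem:cells},~\ref{lem:extract} and~\ref{lem:subspace}.
The reason for property (c) of Lemma~\ref{lem:cells} is that divisions and square roots introduce nonpolynomial behavior only through leading coefficients, and we record all of these among the $h_j$.

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
We pass connected open sets down the tree, starting with $U=\PP$ and an empty list of functions.
Suppose that $U$ has reached a node with a list $h_1,\dots,h_s$ of analytic functions that vanish nowhere on $U$.
Let $\FF$ be the real algebra of functions on $U$ generated by the coordinates of $u$ and by $h_1^{\pm1},\dots,h_s^{\pm1}$.
We maintain the following invariants.
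\begin{enumerate}[label=(\arabic*),itemsep=0pt,topsep=2pt]
\item The algebra $\FF$ is closed under partial differentiation.
\item There is an integer $q\ge1$ such that every register has a series $\sum_{i\ge i_0}a_i(u)\eta^{i/q}$ with $i_0\in\mathbb Z$ and all $a_i\in\FF$.
For each $u_0\in U$, the sum $\sum_ia_i(u)t^{i-i_0}$ is analytic in $(u,t)$ near $(u_0,0)$.
For $u$ near $u_0$ and small $\eta>0$, the input $\iota_\eta(u)$ reaches the node, and each register equals its series.
\item Each $h_j$ is the \emph{leading coefficient} of an available value $g_j$, meaning the first coefficient of its series that is not identically zero.
\item If $h_1,\dots,h_s$ are constant on a nonempty relatively open subset of $\Lambda\cap U$, for an affine subspace $\Lambda$, then $\Lambda\subseteq U$.
\end{enumerate}
These hold at the root, since $\iota_\eta(u)$ is polynomial in $(\eta,u)$.
Series of the kind described in (2) are closed under affine combinations and products.
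Three types of node remain.

\emph{A test of $g$.}
If all coefficients of $g$ vanish identically, pass $U$ to the zero branch.
Otherwise append the leading coefficient $h_{s+1}\in\FF$ of $g$ to the list, and discard its zero set, which is null.
Pass each connected component $U'$ of the remainder to the branch given by the sign of $h_{s+1}$.
Near a point of $U'$, this is the sign of $g$ for small $\eta$, so (2) and (3) hold.
Invariant (1) follows from $\partial(1/h)=-\partial h/h^2$.
For (4), suppose that the extended list is constant on a nonempty relatively open subset of $\Lambda\cap U'$.
By induction $\Lambda\subseteq U$.
By analyticity, $h_{s+1}$ is a nonzero constant on all of $\Lambda$.
Since $\Lambda$ is connected, $\Lambda\subseteq U'$.

\emph{A division by $g$.}
The value $g$ has just been tested, so its leading coefficient $h$ is on the list.
Write $g=\eta^\beta h\cdot(1+r)$, where $r$ has coefficients in $\FF$ and only positive powers of $\eta$.
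Expanding $(1+r)^{-1}$ gives a series for $1/g$ as required in (2).

\emph{A square root of $g$.}
Write $g=\eta^\beta h\cdot(1+r)$ as before, now with $h>0$.
Then $\sqrt g=\eta^{\beta/2}\sqrt h\,(1+r)^{1/2}$.
Double $q$, and append the leading coefficient $\sqrt h$ to the list.
The binomial series gives (2), and $\partial\sqrt h=\partial h/(2\sqrt h)$ gives (1).
Invariant (4) is preserved because $U$ is unchanged and the list has only grown.

The cells are the sets that reach the leaves of the tree.
Property (a) follows from (2).
Let $\beta_j$ be the exponent of the leading term of $g_j$.
Then $\eta^{-\beta_j}g_j$ is locally an analytic function of $(u,\eta^{1/q})$ that equals $h_j$ at $\eta=0$, which gives (b).
In the situation of (c), invariant (4) gives $\Lambda\subseteq U$, and the $h_j$ are constant on $\Lambda$ by analyticity.
Every member of $\FF$ then restricts to a polynomial on $\Lambda$.
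By (1), this includes all derivatives of the $h_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Fix $u=(M,X,Z)\in U$ and $\lambda$.
Take $\eta$ small enough that $\iota_\eta(u)$ follows the path of $U$, and put $Y=MX+\eta Z$.
On this input all divisors are nonzero and all radicands are positive.
So the values computed along the path are smooth functions of $\xi=(M',X',Y')$ near $(M,X,Y)$.
Define
\[
G_\eta(\xi,\lambda)=\sum_j\lambda_j\eta^{-\beta_j}g_j(\eta,\xi),\qquad
H_\eta(M',X',Z',\lambda)=G_\eta(M',X',M'X'+\eta Z',\lambda).
\]
By Lemma~\ref{lem:cells}(b), each derivative of $H_\eta$ at $(u,\lambda)$ converges to the corresponding derivative of $H$.

We first bound the rank of the third derivative of $G_\eta$.
Let $a,b$ be directions in the variables $\xi$.
For a register $\varphi(f_1,f_2)$ created by a computation node, the chain rule gives
\[
\mathrm d^2\big(\varphi(f_1,f_2)\big)[a,b]=\sum_{i,j=1}^2(\partial_i\partial_j\varphi)\;\mathrm df_i[a]\;\mathrm df_j[b]+\sum_{i=1}^2(\partial_i\varphi)\;\mathrm d^2f_i[a,b].
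\]
The input registers have zero second derivative.
Induction along the path therefore gives, throughout a neighborhood of our point,
\[
\mathrm d^2G_\eta[a,b]=\sum_{(f,f')}\psi_{f,f'}(\xi,\lambda)\;\mathrm df[a]\;\mathrm df'[b].
\]
Here the $\psi_{f,f'}$ are smooth functions that do not depend on $a$ or $b$, and $(f,f')$ ranges over the at most $4L$ ordered pairs of operands of a common node.
Differentiate in a third direction $e$, in the variables $(\xi,\lambda)$.
Each summand yields three products of linear forms in $a$, $b$ and $e$.
So the trilinear form $\mathrm d^3G_\eta[a,b,e]$ has rank at most $12L$.

Next we choose the directions.
For $A\in\R^{m\times m}$, $B,\dot Z\in\R^{m\times N}$ and $\dot\lambda\in\R^{s_0}$, expanding $(M+t_1A)(X+t_2B)$ shows that, for small $t_1,t_2,t_3$,
\begin{multline*}
G_\eta\big(M+t_1A,\ X+t_2B,\ Y+t_1AX+t_2MB+t_3\eta\dot Z,\ \lambda+t_3\dot\lambda\big)\\
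=H_\eta\big(M+t_1A,\ X+t_2B,\ Z+t_3\dot Z-t_1t_2AB/\eta,\ \lambda+t_3\dot\lambda\big).
\end{multline*}
Apply $\partial_{t_1}\partial_{t_2}\partial_{t_3}$ at $0$.
The left side becomes $\mathrm d^3G_\eta[a,b,e]$, where $a=(A,0,AX)$, $b=(0,B,MB)$ and $e=(0,0,\eta\dot Z,\dot\lambda)$.
These directions are linear in $A$, $B$ and $(\dot Z,\dot\lambda)$ respectively, so the result has rank at most $12L$ in those three arguments.
The right side becomes
\[
\mathrm d^3H_\eta\big[A,B,(\dot Z,\dot\lambda)\big]-\frac1\eta\,\big\langle\,\mathrm d(\nabla_ZH_\eta)[(\dot Z,\dot\lambda)],\ AB\,\big\rangle ,
\]
where $A$ and $B$ in the first term are directions in the $M$ and $X$ coordinates.
Multiply by $-\eta$ and let $\eta\to0$.
The first term disappears, because $\mathrm d^3H_\eta$ converges.
Hence the form
\[
\big(A,B,(\dot Z,\dot\lambda)\big)\longmapsto\big\langle\,\mathrm d(\nabla_ZH)[(\dot Z,\dot\lambda)],\ AB\,\big\rangle
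\]
has border rank at most $12L$.
The linear map $(\dot Z,\dot\lambda)\mapsto\mathrm d(\nabla_ZH)[(\dot Z,\dot\lambda)]$ has range $\WW(u,\lambda)$.
Substituting a right inverse of this map gives $T_{\WW(u,\lambda)}$.
\end{proof}

The next proof shows why additional samples do not help.
Spreading the same number of directions over more columns produces a less balanced matrix product, which is at least as expensive.

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
We work over $\C$, with $\inner{\cdot,\cdot}$ extended bilinearly.
Let $r=\dim\WW$ and $R=\brank(T_\WW)$.
The $r$-dimensional subspaces $\WW'\subseteq\C^{m\times N}$ with $\brank(T_{\WW'})\le R$ form a nonempty Zariski closed subset of the Grassmannian.
This subset is invariant under $\mathrm{GL}_m\times\mathrm{GL}_N$, because
\[
\inner{gWg',AB}=\inner{W,(g^\top A)(Bg'^\top)} .
\]
Borel's fixed point theorem~\cite[Theorem~10.4]{Bor91} states that a connected solvable group acting on a nonempty complete variety has a fixed point.
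So one such $\WW'$ is invariant under upper triangular $g$ and lower triangular $g'$.
Invariance under diagonal matrices implies that $\WW'$ is spanned by matrix units.
Invariance under the triangular matrices implies that their positions form a Young diagram, with row lengths $b_1\ge\dots\ge b_m$ that sum to $r$.

Since $\sum_{a\le m}1/a\le1+\ln m$, some $a\le m$ satisfies $ab_a\ge r/(1+\ln m)$.
The diagram contains an $a\times b_a$ rectangle, so $T_{\WW'}$ restricts to $\inner{a,m,b_a}$.
By Lemma~\ref{lem:omega} and $r\ge mn$,
\[
R\ge\MM(a,m,b_a)\ge\frac{\MM(a,\,m,\,mn/a)}{1+\ln m}.
\]
We have $a\le m\le n\le mn/a$.
So $(\ln m,\ln n)$ lies on the segment between $(\ln a,\ln(mn/a))$ and $(\ln(mn/a),\ln a)$.
Symmetry and convexity of the exponent give $\MM(a,m,mn/a)\ge\MM(m,m,n)=\MM(m,n)$.
Therefore
\begin{equation}
\label{eq:logloss}
R\ge\frac{\MM(m,n)}{1+\ln m}.
\end{equation}

To remove the logarithm, apply~\eqref{eq:logloss} to the subspace $\WW^{\otimes t}\subseteq\C^{m^t\times N^t}$, whose dimension is at least $m^tn^t$.
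Since $T_{\WW^{\otimes t}}=T_\WW^{\otimes t}$ and $\MM(m^t,n^t)=\MM(m,n)^t$, we get $R^t\ge\MM(m,n)^t/(1+t\ln m)$.
Take $t$-th roots and let $t\to\infty$.
\end{proof}

\section{Information Carried by Affine Leaves}
\label{sec:geometry}

It remains to prove Lemmas~\ref{lem:flat} and~\ref{lem:leaf}.

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $\rho$ be the maximal rank of $\nabla^2H$, and let $\OO'$ be the set where it is attained.
By analyticity, $\OO'$ is open and has full measure in $\OO$.
For $z\in\OO'$, write $\Lambda(z)=z+\ker\nabla^2H(z)$.

We first show that $\Lambda(z)\subseteq\OO$ and that $\nabla H$ is constant on $\Lambda(z)$.
By the constant rank theorem, $\nabla H$ maps a small neighborhood of $z$ onto a $\rho$-dimensional manifold, and its fibers there are manifolds tangent to $\ker\nabla^2H$.
The range of $\nabla^2H(z')$ is the tangent space of the image manifold at $\nabla H(z')$, so this range is constant along a fiber.
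The Hessian is symmetric, so its kernel is also constant along the fiber.
Near $z$, the fiber through $z$ is therefore an open piece of $\Lambda(z)$.
By hypothesis, $\Lambda(z)\subseteq\OO$ and $\nabla^2H$ is polynomial on $\Lambda(z)$.
By analyticity, $\nabla H$ is constant on all of $\Lambda(z)$.

Next we compute the Jacobian of this family of subspaces.
Fix $z_0\in\OO'$, and choose orthonormal coordinates $(x,y)\in\R^\rho\times\R^{\nu-\rho}$ centered at $z_0$ in which $\Lambda(z_0)=\{x=0\}$.
For $x$ in a small ball $V$ about $0$, the block $H_{xx}(x,0)$ of the Hessian is invertible.
The subspace $\Lambda((x,0))$ is then parametrized by
\[
y\longmapsto\Psi(x,y)=\big(x+F(x)y,\ y\big),\qquad F(x)=-H_{xx}(x,0)^{-1}H_{xy}(x,0).
\]
By the first step, $(\nabla_xH)(\Psi(x,y))=(\nabla_xH)(x,0)$ for all $x\in V$ and all $y\in\R^{\nu-\rho}$.
Let $J(x,y)$ be the Jacobian matrix of $x\mapsto x+F(x)y$.
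Differentiating in $x$ and taking determinants gives
\begin{equation}
\label{eq:jacobian}
\det H_{xx}(\Psi(x,y))\cdot\det J(x,y)=\det H_{xx}(x,0)\ne0 .
\end{equation}
For fixed $x$, both factors on the left are polynomials in $y$, and the right side is a nonzero constant.
So both factors are constant in $y$.
In particular, $\det J(x,y)=\det J(x,0)=1$.

Equation~\eqref{eq:jacobian} also shows that $\Lambda(z_0)\subseteq\OO'$.
At any $z\in\Lambda(z_0)$, the kernel of $\nabla^2H(z)$ contains the direction space of $\Lambda(z_0)$ and has the same dimension.
Thus $\Lambda(z)=\Lambda(z_0)$, and these subspaces partition $\OO'$.

The leaf through $(x,0)$ meets $\{y=0\}$ only at that point, so $\Psi$ is injective on $V\times\R^{\nu-\rho}$.
Its Jacobian determinant is $\det J=1$.
Hence $\Psi$ is a volume-preserving diffeomorphism onto an open union of leaves.
A density $p$ becomes $p(\Psi(x,y))$ in these coordinates, and conditioning on the leaf means conditioning on $x$.
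Since $y\mapsto\Psi(x,y)$ is affine, the conditional density on the leaf is proportional to $p$.
Countably many such open unions of leaves cover $\OO'$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
The formula for the divergence between Gaussians gives $\KL p{p'}=\tr f(D)$, where
\[
f(t)=\begin{cases}
\frac12\big(t-\ln(1+t)\big)&\text{if }p=\NN(0,I),\\[2pt]
\frac12\big(\ln(1+t)-\frac t{1+t}\big)&\text{if }p'=\NN(0,I).
\end{cases}
\]
In both cases $f(t)=\sum_{j\ge2}f_jt^j$ with $|f_j|\le1/2$.

Fix a leaf with normal projection $P$, and let $P^\perp=I-P$.
Since the partition is flat, the two conditional distributions are Gaussians on the leaf.
Their precision matrices are the compressions of $I$ and $I+D$ to its direction space.
Their means may differ, but this only increases the divergence, which is therefore at least $\tr f(P^\perp DP^\perp)$.
By the chain rule,
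\begin{equation}
\label{eq:chain}
\KL{\bar p}{\bar p'}\le\E_{z\sim p}\big[\tr f(D)-\tr f(P^\perp DP^\perp)\big].
\end{equation}
For $j\ge2$, a telescoping sum gives
\[
\tr D^j-\tr(P^\perp DP^\perp)^j=\tr\big(D^j-(DP^\perp)^j\big)=\sum_{i=0}^{j-1}\tr\big((DP^\perp)^i\,DP\,D^{j-1-i}\big).
\]
In each summand, the factor $P$ lies cyclically between two distinct factors $D$.
So the summand equals $\tr(K\cdot DPD)$ for a matrix $K$ with $\normtwo K\le\normtwo D^{j-2}\le4^{2-j}$.
The matrix $DPD$ is positive semidefinite and has trace $\fnorm{PD}^2$.
The expression in brackets in~\eqref{eq:chain} is thus at most
\[
\frac12\sum_{j\ge2}j\,4^{2-j}\,\fnorm{PD}^2=\frac{14}9\fnorm{PD}^2\le2\fnorm{PD}^2 .\qedhere
\]
\end{proof}

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
Compare the joint distribution of $J$ and the output with the distribution in which the output is drawn from $\mu_0$ independently of $J$.
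Their divergence is $\E_J\,\KL{\mu_J}{\mu_0}$.
Let $\pi$ and $\pi'\le\tau$ be the probabilities of success under the two distributions.
By data processing, the divergence is at least
\[
\pi\ln\frac\pi{\pi'}+(1-\pi)\ln\frac{1-\pi}{1-\pi'}\ge\pi\ln\frac1\tau-\ln2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Identify the symmetric $m\times m$ sign matrices with $\{-1,1\}^\ell$, where $\ell=m(m+1)/2$.
For an absolute constant $C$, at least half of them have spectral norm at most $C\sqrt m$~\cite[Section~4.4]{Ver18}.
By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most an $e^{-\ell/8}$ fraction of the cube.
We can therefore greedily select at least $e^{\ell/8}/2$ matrices of spectral norm at most $C\sqrt m$ whose pairwise Hamming distances exceed $\ell/4$.
Their pairwise Frobenius distances are at least $\sqrt\ell\ge m/\sqrt2$.
Dividing each matrix by $C\sqrt m$ gives the lemma.
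\end{proof}

\end{document}
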